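# Orthogonal Machine Learning with Rough Nuisance: Thresholds and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order orthogonal moments let a non-Gaussian treatment residual compensate for poorly estimated nuisance functions. We determine how much compensation is available to any estimator. Consider partially linear regression with $s$-Hölder nuisance functions on $[0,1]^d$. Suppose that the first $r$ conditional moments of the treatment residual are constant and that its next cumulant keeps one sign and stays away from zero. We prove that $\sqrt n$-consistent estimation is possible if and only if $s\ge d/(2r+2)$. On these classes, the first-stage requirement $n^{-1/(2r+2)}$ of orthogonal machine learning can therefore be relaxed to $n^{-1/(2r+4)}$, and no further. Below the threshold we find the exact minimax rate for $s\le1$, and its form depends on the parity of $r$. For a homoskedastic, skewed residual the rate is $n^{-5s/(4s+d)}$, and with uniform covariates this holds for every $s<d/6$. The lower bound uses a prior that couples fine and coarse fluctuations across many scales.

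## 1 Introduction

A seller who wants to learn how demand $Y$ responds to price $T$ must adjust for covariates $X$ that move both. A standard description of this problem is the partially linear regression (PLR) model

$$
Y=\theta_0T+f_0(X)+\epsilon,\quad \mathbb E[\epsilon\mid X,T]=0,\qquad T=g_0(X)+\eta,\quad \mathbb E[\eta\mid X]=0. \tag{1}
$$

Double machine learning estimates $\theta_0$ at rate $n^{-1/2}$ once the nuisance functions are learned at rate $o(n^{-1/4})$ (Chernozhukov et al., 2018). Mackey, Syrgkanis and Zadik (2018) weakened this requirement to $o(n^{-1/(2r+2)})$ for $r$-th order orthogonal moments. They built second-order moments for non-Gaussian $\eta$, the simplest of which needs a known conditional variance and nonzero skewness. Jin, Mackey and Syrgkanis (2025) extended the construction to every order and showed how to estimate the required cumulants when $\eta$ is independent of $X$. They also proved that, given only black-box nuisance estimates, double machine learning is essentially optimal for Gaussian and for binary treatments.

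Those lower bounds concern cases in which higher-order orthogonality does not help. They leave open how much can be gained when it does. Hölder classes show why this matters. An $s$-smooth function of $d$ variables can be learned at rate $n^{-s/(2s+d)}$, so the second-order guarantee requires $s>d/4$. Higher-order influence functions already reach the threshold $d/4$ without using non-Gaussianity (Robins et al., 2008, 2009).

We show that non-Gaussianity does move the threshold, and we locate the new one. The table gives our results when $f_0$ and $g_0$ are both $s$-smooth. Its second column is the condition for an $r$-orthogonal moment with a rate-optimal first stage.

| Constant moments $r$ | Plug-in condition | $\sqrt n$-consistency if and only if | Minimax rate below the threshold, $s\le1$ |
|---|---|---|---|
| 1 (classical) | $s>d/2$ | $s\ge d/4$ | $n^{-4s/(4s+d)}$ |
| 2 (skewness) | $s>d/4$ | $s\ge d/6$ | $n^{-5s/(4s+d)}$ |
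| 3 (excess kurtosis) | $s>d/6$ | $s\ge d/8$ | $n^{-8s/(8s+d)}$ |
| 4 | $s>d/8$ | $s\ge d/10$ | $n^{-9s/(8s+d)}$ |

To our knowledge the thresholds and rates for $r\ge2$ are new. The odd rows suggest the rate $n^{-6s/(6s+d)}$ for $r=2$. Our lower bound shows that no estimator attains it.

Several earlier ideas enter the proofs. Estimating a slope by a ratio of cumulants goes back to Geary (1942), and fitting each residual on its own subsample follows Newey and Robins (2018). Shen et al. (2020) used close pairs of covariates and moment-matched priors to find the minimax rate for a constant regression variance; see also Cai and Low (2011) on moment matching. For the variance problem with $s>1$ and a rough covariate density, Dobriban et al. (2026) combine close pairs with a coarser polynomial fit, and Aronow and Lopatto (2026) identify the minimax exponent. Our estimator has a similar two-scale form, but here the second scale affects the rate even for uniform covariates and $s\le1$. Escanciano and Terschuur (2026) show that exact pairwise second-order corrections have infinite variance in the PLR model with continuous covariates and an unrestricted residual.

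**Notational conventions.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. Distances and balls in $\mathbb R^d$ use the maximum norm. The Hölder norm $\|\cdot\|_s$ bounds all derivatives of order less than $s$, together with the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of them. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Throughout, $n$ is sufficiently large.

## 2 Partially Linear Regression with Constant Treatment Moments

We observe $n$ independent copies of $(X,T,Y)$. Let $\kappa_j(x)$ be the $j$-th cumulant of $\eta$ given $X=x$.

**Definition 1 (The model $\mathcal P_r$).** Fix integers $r,d\ge1$, exponents $\alpha,\beta>0$ and a constant $M\ge1$. The class $\mathcal P_r$ contains the laws satisfying (1) and the following conditions.

1. **Smoothness.** $\|g_0\|_\alpha\le1$, $\|f_0\|_\beta\le1$ and $|\theta_0|\le1$.
2. **Design.** $X$ takes values in $[0,1]^d$ and has density at least $1/M$ there.
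3. **Constant moments.** $\mathbb E[\eta^j\mid X]$ is almost surely constant for each $j\le r$.
4. **Non-degeneracy.** Either $\kappa_{r+1}(X)\ge1/M$ almost surely or $\kappa_{r+1}(X)\le-1/M$ almost surely.
5. **Regularity.** $\mathbb E[|\eta|^{4r+4}+|\epsilon|^{4r+4}\mid X]\le M$ and $\mathbb E[\epsilon^2\mid X,T]\ge1/M$.

The covariate density and the constant moments are unknown. Our lower bound holds even when both are known.

**Definition 2 (The submodel $\mathcal P_r^\mu$).** Let $\mu$ be a mean-zero law whose support is bounded and has at least $r+2$ points, and whose $(r+1)$-st cumulant is nonzero. The class $\mathcal P_r^\mu$ contains the laws in $\mathcal P_r$ for which $X$ is uniform and $\mathbb E[\eta^j\mid X]=\int t^j\,d\mu$ for $j\le r$.

Every law in $\mathcal P_2^\mu$ satisfies the hypotheses of Theorem 8 of Mackey et al. (2018), and so admits their second-order orthogonal moment.

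*Main Question.* How accurately can any procedure estimate $\theta_0$ over these classes?

## 3 Minimax Rates under Higher-order Orthogonality

The answer involves three exponents:

$$
\gamma=\beta+r\alpha,\qquad
\delta=\begin{cases}0,&r\text{ odd},\\ \alpha\wedge\beta,&r\text{ even},\end{cases}\qquad
\rho=\frac12\wedge\frac{2\gamma-\delta}{2\gamma-2\delta+d}.
$$

Note that $\rho=1/2$ exactly when $\gamma\ge d/2$.

### 3.1 Limitations: the Smoothness and Parity Barriers

Our main result, proved in Appendix A, applies at every order, dimension and smoothness.

**Theorem 1 (Lower bound).** *Fix $r,d,\alpha,\beta,\mu$, and let $M$ be sufficiently large in terms of $r$ and $\mu$. There is $c>0$ such that, for all large $n$,*

$$
\inf_{\hat\theta}\ \sup_{P\in\mathcal P_r^\mu}P\big(|\hat\theta-\theta_0|\ge c\,n^{-\rho}\big)\ge\frac14 .
$$

To interpret the exponent when $\gamma<d/2$, put $\tau=n^{-\rho}$, $H=n^{-1/d}$ and $h=n^{-2(1-\rho)/d}$. Direct substitution gives

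$$
h<H,\qquad (n^2h^d)^{-1/2}=\tau=h^{\gamma-\delta}H^\delta\le h^{\alpha+\beta}. \tag{2}
$$

About $n^2h^d$ pairs of covariates lie within distance $h$. Differencing within these pairs leaves a bias of order $h^\gamma$ in a cumulant of order $r+1$. However, the difference of two independent copies of $\eta$ has no odd cumulants. For even $r$, one factor must instead be centred using a third observation, which typically lies at distance $H$. The bias becomes $h^{\gamma-\delta}H^\delta$.

The proof that this loss is unavoidable starts from an identity for signs $e_0,\dots,e_r\in\{\pm1\}$:

$$
\mathbb 1\{e_0=\dots=e_r\}=2^{-r}\sum_{\substack{S\subseteq\{0,\dots,r\}\\ |S|\text{ even}}}\ \prod_{l\in S}e_l. \tag{3}
$$

For even $r$, every term on the right omits a coordinate. A prior may place the omitted factor at a coarser scale, where the Hölder condition permits a larger amplitude. Pairs of observations cannot detect this substitution. Using a sequence of scales hides it from larger groups as well.

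### 3.2 Power: Cumulants of Close Pairs

Partition $[0,1]^d$ into coarse cells of side $H=1/\lfloor n^{1/d}\rfloor$, and partition these into fine cells of side $h$. Take $h=H$ if $\gamma\ge d/2$, and $h\asymp n^{-2(1-\rho)/d}$ otherwise.

Let $L=\lceil\max(\alpha,\beta)\rceil-1$, and let $D$ be the dimension of the polynomials of degree at most $L$. Fix boxes $A_1,\dots,A_D\subset[0,1]^d$ such that interpolation at one point from each box is unique and has uniformly bounded Lagrange polynomials. Small neighbourhoods of any unisolvent set will do.

1. *Selection.* Split the sample into equal folds labelled $a$, $b$ and $(j,l)$, for $0\le j\le r$ and $l\in[D]$. Call a coarse cell *usable* if its first covariates $X_a,X_b$ from folds $a,b$ exist and share a fine cell, and each fold $(j,l)$ has a covariate in the cell's rescaled copy of $A_l$. Keep the first such observation from each fold.

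2. *First stage.* In each usable cell, let $I_j$ denote polynomial interpolation at the observations kept from folds $(j,1),\dots,(j,D)$. For $i\in\{a,b\}$ set
$$U(i)=Y_i-I_0Y(X_i),\qquad V_j(i)=T_i-I_jT(X_i).$$
Then set $U=U(a)+e_0U(b)$ and $V_j=V_j(a)+e_jV_j(b)$. All signs $e_j$ are $-1$, with one exception when $r$ is even: $e_0=1$ if $\beta<\alpha$, and $e_1=1$ otherwise. Thus $\prod_je_j=1$.

3. *Second stage.* The empirical joint cumulant of $(W,V_1,\dots,V_r)$ over the usable cells is linear in $W$. It equals the average of $W\hat\psi$, where $\hat\psi$ is a multi-affine polynomial in $V_1,\dots,V_r$ whose coefficients are polynomials in their empirical moments. Return
$$
\hat\theta=\frac{\sum U\hat\psi}{\sum V_0\hat\psi}, \tag{4}
$$
truncated to $[-2,2]$ and set to zero if undefined.

The following guarantee is established in Appendix B.

**Theorem 2 (Upper bound).** *The estimator (4) satisfies $\sup_{P\in\mathcal P_r}\mathbb E|\hat\theta-\theta_0|\le Cn^{-\rho}$ if (a) $\gamma\ge d/2$ or (b) $\alpha,\beta\le1$. With a different choice of $\hat\psi$, the same bound holds over the laws with uniform $X$ if (c) $r=2$ and $\alpha\le\beta$.*

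*If $\gamma>d/2$, then also $(\hat\theta-\theta_0)/\hat\sigma\to N(0,1)$ in distribution, where*

$$\hat\sigma^2=\frac{\sum(U-\hat\theta V_0)^2\hat\psi^2}{(\sum V_0\hat\psi)^2}=O_P(1/n).$$

### 3.3 Application to Equally Smooth Nuisance Functions

Together, the theorems show that $\beta+r\alpha\ge d/2$ is necessary and sufficient for $\sqrt n$-consistency. For equal smoothness they give the following.

**Corollary 3.** *Let $\alpha=\beta=s$, and let $M$ be as in Theorem 1. Uniformly $\sqrt n$-consistent estimation over $\mathcal P_r$ is possible if and only if $s\ge d/(2r+2)$. For $r=2$ and uniform $X$, the minimax absolute error is of order*

$$n^{-1/2}+n^{-5s/(4s+d)}$$

*for every $s>0$, whether or not the treatment variance is known.*

At the threshold, the optimal regression rate $n^{-s/(2s+d)}$ equals $n^{-1/(2r+4)}$. For second-order orthogonality, the requirement $n^{-1/6}$ thus becomes $n^{-1/8}$.

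Fixing only finitely many moments is essential to the lower bound. A bounded, nondegenerate residual has infinitely many nonzero cumulants. If it is also independent of $X$, the estimators of Jin et al. (2025) can be run at arbitrarily high order.

## 4 Conclusion

We have found the exact smoothness at which finitely many constant treatment moments permit $\sqrt n$-consistent estimation. It improves on the plug-in requirement by one full order of orthogonality. Below the threshold, odd and even cumulants lead to different forms of the minimax rate. One range remains open. When $\gamma<d/2$ and $\max(\alpha,\beta)>1$, Theorem 1 still applies, but we match it only in case (c) of Theorem 2.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

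Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. *NeurIPS*. arXiv:2507.02275.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*. arXiv:1711.00342.

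Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

## A Proof of Theorem 1

We first construct likelihoods on which a change in $\theta$ acts as a differential operator in the nuisance values. We then move the cumulants of a prior so as to cancel that operator.

### A.1 A Polynomial Family of Likelihoods

The inner product of $L^2(\mu)$ is nondegenerate on polynomials of degree at most $r+1$. Let $p(\cdot,g)$ be the polynomial in this space that satisfies

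$$\int P(t)\,p(t,g)\,d\mu(t)=\int P(t+g)\,d\mu(t)\qquad(\deg P\le r+1).$$

Then $p$ is a polynomial in $(t,g)$, and $p(t,0)=1$.

Let $a_m$ be the $(m+1)$-st cumulant of $\mu$ divided by $m!$. Comparing coefficients in $\int te^{zt}d\mu=(\sum_{m\ge1}a_mz^m)\int e^{zt}d\mu$ gives the cumulant form of Stein's identity,

$$\int tP\,d\mu=\sum_{m=1}^ra_m\int P^{(m)}d\mu\qquad(\deg P\le r).$$

Applying it to $P(\cdot+g)$ shows that

$$R(t,g)=(t-g)p(t,g)-\sum_{m=1}^ra_m\partial_g^mp(t,g)$$

is orthogonal in $L^2(\mu)$ to every polynomial of degree at most $r$.

For $y\in\{\pm1\}$ define

$$\ell_\theta(t,y;q,g,v)=\big(p(t,g)+vR(t,g)\big)\big(1+y[q+\theta(t-g)]\big).$$

This function integrates to one against $\mu\otimes\mathrm{Unif}\{\pm1\}$ for all parameter values, so its parameter derivatives integrate to zero. For $(\theta,q,g,v)$ in a fixed neighbourhood of zero it is at least $1/2$. Because it is a polynomial, one constant $A\ge1$ bounds all the ratios $|\partial^\nu\ell_\theta|/\ell_\theta$ there.

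Under this density, $T-g$ has the first $r$ moments of $\mu$. Its $(r+1)$-st cumulant differs from that of $\mu$ by $O(|v|)$. Also $\mathbb E[Y\mid T]=\theta T+q-\theta g$.

Now let $X$ be uniform, and let $q,g,v$ be functions of $X$, which we call *fields*. The resulting law belongs to $\mathcal P_r^\mu$ and has $\theta_0=\theta$, provided that

$$
|\theta|,\ \|q\|_\infty,\ \|g\|_\infty,\ \|v\|_\infty\ \text{are small},\qquad \|g\|_\alpha\le1,\qquad\|q-\theta g\|_\beta\le1. \tag{5}
$$

Since $\partial_q\ell_\theta=y(p+vR)$, the definition of $R$ gives

$$
\partial_\theta\ell_\theta=\Big(\partial_q\partial_v+\sum_{m=1}^ra_m\partial_q\partial_g^m\Big)\ell_\theta+y\,v\,\tilde R(t,g), \tag{6}
$$

where $\tilde R=(t-g)R-\sum_{m=1}^ra_m\partial_g^mR$.

With all fields zero, $\ell_\theta=1+\theta yt$ has $\chi^2$-divergence $O(\theta^2)$ from $\ell_0$. Le Cam's two-point bound then proves the theorem when $\rho=1/2$. From now on $\gamma<d/2$, and $\tau,h,H$ are as in (2).

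### A.2 Priors with a Prescribed Cumulant

Assign the fields the exponents $s(q)=\beta$ and $s(g)=s(v)=\alpha$. For $m\in[r]$, a *kernel of type* $(\omega_0,\dots,\omega_m)\in\{q,g,v\}^{m+1}$ is a function $K$ of $x_0,\dots,x_m\in[0,1]^d$, with $x_l$ labelled by the field $\omega_l$.

We call $K$ *elementary*, with scales $h\le w\le w'\le H$ and coarse coordinate $l_*$, if it is a finite sum

$$K=\sum_Q\psi_Q(x_{l_*})\sum_{\lambda\in\Lambda_Q}\prod_{l\ne l_*}\varphi_{\lambda,l}(x_l)$$

of smooth functions, with disjoint index sets $\Lambda_Q$, such that:

- $\psi_Q$ is supported in a ball $B_Q$ of radius at most $Cw'$, and $|\partial^\nu\psi_Q|\le C(w')^{-|\nu|}$;
- $\varphi_{\lambda,l}$ is supported in a ball $B_\lambda\subset B_Q$ of radius at most $Cw$, and $|\partial^\nu\varphi_{\lambda,l}|\le Cw^{-|\nu|}$;
- no point lies in more than $C$ of the balls $B_Q$ and $B_\lambda$.

The derivative bounds are required for $|\nu|\le\lceil\max(\alpha,\beta)\rceil$. The *capacity* of $K$ is

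$$\operatorname{cap}(K)=(w')^{s(\omega_{l_*})}\prod_{l\ne l_*}w^{s(\omega_l)}.$$

Given the covariates, introduce formal variables $z_{\omega,i}$ for $\omega\in\{q,g,v\}$ and $i\in[n]$, and put

$$
K[z]=\sum_{i_0,\dots,i_m}K(X_{i_0},\dots,X_{i_m})\prod_lz_{\omega_l,i_l},\qquad
N(K)=\sum_{\substack{i_0,\dots,i_m\\ \text{not all equal}}}K(X_{i_0},\dots,X_{i_m})^2 .
$$

For random fields, let $\mathbf W=(\omega(X_i))_{\omega,i}$. Its cumulant generating function $\Psi=\log\mathbb E e^{\langle\mathbf W,z\rangle}$ is treated as a formal power series. We use the submultiplicative norm

$$\Big|\sum_\nu c_\nu z^\nu\Big|_A=\sum_\nu|c_\nu|A^{|\nu|}.$$

Let $\mathcal E$ be the event that every cube of side $H$ contains at most $\log^2n$ covariates. A Chernoff bound and a union bound over a grid give $P(\mathcal E)\to1$.

The next two lemmas are proved in Appendix C.

**Lemma 4 (Realizing a kernel).** *There are constants $u_0,c_1>0$ with the following property. For each elementary $K$ and each $b\in(0,1]$, there are priors on $(q,g,v)$ indexed by $|u|\le u_0$. They do not depend on the covariates, have a common finite support and probabilities polynomial in $u$, and satisfy:*

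1. *Each field obeys $\|\omega\|_{s(\omega)}\le Cb$ and $\|\omega\|_\infty\le CbH^{\alpha\wedge\beta}$. Moreover $\|g\|_\beta\le Cbh^{-\beta}$.*
2. *The triple $(q,g,v)$ is a sum of independent mean-zero pieces, one supported in each $B_Q$. Fields absent from the type of $K$ are zero.*
3. *On $\mathcal E$,*
$$\big|\partial_u\Psi_u-c_1b^{m+1}\operatorname{cap}(K)\,K[z]\big|_A\le Cn^{-2}.$$

**Lemma 5 (Kernels concentrated near the diagonal).** *There are kernels $K_v$ of type $(q,v)$ and, for $m\in[r]$, $K_m$ of type $(q,g,\dots,g)$ with $m$ copies of $g$, such that:*

1. *Each kernel $K$ equals one when all its arguments coincide, and $\mathbb EN(K)\le Cn^2h^d$.*
2. *Each is a sum of elementary kernels arranged in levels $j=0,\dots,J=O(\log n)$, with at most $C$ per level. Those at level $j$ have capacity at least $c2^{j\delta}\tau$.*
3. *For odd $r$ only level zero occurs. For every $r$, $K_v$ is a single elementary kernel with $w=w'=h$.*

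### A.3 Comparing the Mixtures

Set $a_v=1$. For each level-$j$ elementary summand $K$ of $K_\bullet$, where $\bullet\in\{v,1,\dots,r\}$, draw independent fields from Lemma 4 with amplitude and parameter

$$b_j=b\,2^{-j\delta/(r+1)},\qquad u=-\frac{a_\bullet\,\theta}{c_1b_j^{m+1}\operatorname{cap}(K)}.$$

Here $m+1$ is the number of arguments of $K$. Add all these fields.

The amplitudes sum to at most $Cb$, and $\tau\le h^\beta$ by (2). A small fixed $b$ therefore ensures (5) for $|\theta|\le\tau$. With $b$ fixed, Lemma 5 gives $b_j^{m+1}\operatorname{cap}(K)\ge c\tau$. Hence every $|u|\le u_0$ when $0\le\theta\le\theta_1=c_2\tau$, for any sufficiently small constant $c_2$.

We have obtained priors on $\mathcal P_r^\mu$ under which $\theta_0=\theta$. Cumulant generating functions add, so on $\mathcal E$,

$$
\partial_\theta\Psi_\theta=-\sum_\bullet a_\bullet K_\bullet[z]+\mathrm{Rem}_\theta,\qquad|\mathrm{Rem}_\theta|_A\le C\tau^{-1}n^{-2}\log n. \tag{7}
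$$

Fix covariates in $\mathcal E$. Write $\ell_i$ for the likelihood of observation $i$, $\mathcal L=\prod_i\ell_i$ for their product, and $\bar p_\theta=\mathbb E_\theta\mathcal L$ for its average over the prior.

For any polynomial $G$, Taylor's formula gives $\mathbb E_\theta G(\mathbf W)=[e^{\Psi_\theta(\partial)}G](0)$. Consequently

$$\partial_\theta\mathbb E_\theta G(\mathbf W)=\mathbb E_\theta\big[\big((\partial_\theta\Psi_\theta)(\partial)G\big)(\mathbf W)\big].$$

Only finitely many terms of these series act on $G$. Since $\mathcal L$ is a polynomial in $\mathbf W$,

$$\partial_\theta\bar p_\theta=\mathbb E_\theta\big[\partial_\theta\mathcal L+(\partial_\theta\Psi_\theta)(\partial)\mathcal L\big].$$

Each kernel equals one on the diagonal. The terms of $K_\bullet[\partial]$ with all indices equal therefore cancel the differential operator in (6) exactly. Three contributions remain, and we bound their $L^1$ norms.

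*Off-diagonal terms.* Fix $\mathbf W$ and divide by $\mathcal L$. A tuple $(i_0,\dots,i_m)$ contributes its kernel value times one factor $\partial^\nu\ell_i/\ell_i$, with $\nu\neq0$, for each distinct index $i$. Under $\mathcal L$ these factors are bounded, independent and mean zero. Tuples with different index sets are thus orthogonal, and each index set arises from at most $C$ tuples. By Cauchy–Schwarz, the $L^1$ norm is at most $C\sum_\bullet N(K_\bullet)^{1/2}$. Averaging over $\mathbf W$ preserves this bound.

*The remainder in (7).* Because $|\partial^\nu\mathcal L|\le A^{|\nu|}\mathcal L$, it contributes at most $|\mathrm{Rem}_\theta|_A$.

*The last term in (6).* This contributes

$$\sum_i\mathbb E_\theta\Big[Y_i\,v(X_i)\,\tilde R(T_i,g(X_i))\prod_{i'\ne i}\ell_{i'}\Big].$$

Only the prior for $K_v$ affects $v$. Its pieces have diameter at most $Ch$ and do not affect $g$. If no other covariate is within $Ch$ of $X_i$, then $v(X_i)$ is mean zero and independent of the other factors, so the $i$-th summand vanishes.

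Let $N_0$ count the remaining indices, so that $\mathbb EN_0\le Cn^2h^d$. For fixed $\mathbf W$, their summands divided by $\mathcal L$ are bounded and independent under $\mathcal L$. They have mean zero because $y$ integrates to zero against the reference measure. They contribute at most $CN_0^{1/2}$.

Integrating over $\theta$ and the covariates, and using Lemma 5 and (2), we obtain

$$\mathbb E\|\bar p_{\theta_1}-\bar p_0\|_{L^1}\le C\theta_1(n^2h^d)^{1/2}+o(1)=Cc_2+o(1).$$

The constant $C$ does not depend on $c_2$. For small $c_2$, the two mixture laws of the full sample are therefore within total variation $1/2$. Any test between them errs with probability at least $1/4$ under one of them. Applying this to the test $\mathbb 1\{\hat\theta>\theta_1/2\}$ proves the theorem. ∎

## B Proof of Theorem 2

Here $h,H$ are the cell sizes of Section 3.2. Let $B$ be the number of usable cells, and put $\tilde U=U-\theta_0V_0$. Before truncation,

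$$
\hat\theta-\theta_0=\frac{B^{-1}\sum\tilde U\hat\psi}{B^{-1}\sum V_0\hat\psi}. \tag{8}
$$

### B.1 Counting Usable Cells

First ignore the requirement that $X_a,X_b$ share a fine cell. Each coarse cell meets the other requirements with probability at least $c$. Moving one covariate changes the number of such cells by at most two. By McDiarmid's inequality there are at least $cn$ of them, except with probability $e^{-cn}$.

Now condition on the interpolation folds and on the coarse cells occupied by the points of folds $a,b$. The pairs $(X_a,X_b)$ are independent across cells, and the two members of each pair are independent with a common law. By Cauchy–Schwarz they share a fine cell with probability at least $(h/H)^d$. Since $n(h/H)^d\asymp n^{2\rho}$, a Chernoff bound gives

$$
P(B<cn^{2\rho})\le C\exp(-cn^{2\rho}). \tag{9}
$$

### B.2 Cases (a) and (b)

Condition on all covariates, so that the usable cells are independent. Define

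$$\Delta_f=(f_0-I_0f_0)(X_a)+e_0(f_0-I_0f_0)(X_b),$$

and define $\Delta_j$ in the same way from $g_0$, $I_j$ and $e_j$. Interpolation reproduces Taylor polynomials, so $|\Delta_f|\le CH^\beta$ and $|\Delta_j|\le CH^\alpha$. In case (b) the interpolants are constants, so $H$ may be replaced by $h$ wherever the sign is $-1$. In both cases,

$$
\max|\Delta_f|\ \prod_{j=1}^r\max|\Delta_j|\le Ch^{\gamma-\delta}H^\delta\le Cn^{-\rho}, \tag{10}
$$

where the maxima run over usable cells.

Put $\zeta_j=\eta_a+e_j\eta_b$. Then $V_j$ equals $\zeta_j+\Delta_j$ plus interpolation noise. These noise terms have mean zero and are independent of one another and of $(\eta_a,\eta_b)$. Likewise, $\tilde U$ equals $\Delta_f$ plus a linear combination of outcome errors, which has mean zero given all covariates and treatments.

A joint cumulant is a polynomial in moments in which each argument appears at most once. All the noise terms just described drop out of such moments. Write $\overline{\operatorname{cum}}$ for cumulants under the mixture law that first chooses a usable cell uniformly at random.

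*Numerator.* We have

$$\overline{\operatorname{cum}}(\tilde U,V_1,\dots,V_r)=\overline{\operatorname{cum}}(\Delta_f,\zeta_1+\Delta_1,\dots,\zeta_r+\Delta_r).$$

The right side involves moments of $(\eta_a,\eta_b)$ only up to order $r$, and these are the same in every cell. We may therefore compute it as if the $\zeta_j$ were independent of the cell. Cumulants of independent vectors add, and the vector $(0,\zeta_1,\dots,\zeta_r)$ has joint cumulant zero. What remains is $\overline{\operatorname{cum}}(\Delta_f,\Delta_1,\dots,\Delta_r)$, which is bounded by a constant times (10).

*Denominator.* Similarly,

$$\overline{\operatorname{cum}}(V_0,\dots,V_r)=\overline{\operatorname{cum}}(\zeta_0,\dots,\zeta_r)+O(H^\alpha).$$

Only the top moment of the $\zeta_j$ varies across cells, and it enters the cumulant linearly. The main term is thus the average over cells of

$$\kappa_{r+1}(X_a)+\Big(\prod_je_j\Big)\kappa_{r+1}(X_b).$$

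Since $\prod_je_j=1$, its absolute value is at least $2/M$.

*Sampling error.* The numerator and denominator of (8) are the same polynomials evaluated at empirical moments. Each empirical moment has a bounded conditional mean and conditional variance at most $C/B$. Except with probability $C/B$, all lie within a small fixed distance of their means. On that event the polynomials are Lipschitz and the denominator has absolute value at least $1/M$. Off that event, truncation bounds the error by $3$. Hence

$$\mathbb E\big[|\hat\theta-\theta_0|\,\big|\,X_1,\dots,X_n\big]\le C(n^{-\rho}+B^{-1/2}),$$

and (9) completes the proof of both cases.

### B.3 Case (c)

Here $e_0=-1$. Equip the fine cell containing $X_a,X_b$ with its uniform probability measure. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $2L$ on this cell. Its kernel $\pi(x,x')$ is symmetric, is bounded by $C$, and integrates to one in each argument. Use (4) with

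$$\hat\psi=\pi(X_a,X_b)\big[V_1(a)V_2(a)-V_1(b)V_2(b)\big].$$

Condition on the interpolation covariates and on the fine cells occupied by the points of folds $a,b$. The usable cells remain independent, and $X_a,X_b$ are independent and uniform on their fine cell.

Put $F=f_0-I_0f_0$ and $G=(g_0-I_1g_0)(g_0-I_2g_0)$. The constant treatment variance cancels between $a$ and $b$, so

$$
\begin{aligned}
\mathbb E[\tilde U\hat\psi]&=\mathbb E\big[\pi(X_a,X_b)\{F(X_a)-F(X_b)\}\{G(X_a)-G(X_b)\}\big]\\
&=2\langle F-\Pi F,\ G-\Pi G\rangle .
\end{aligned}
$$

On the fine cell, $F$ is within $Ch^\beta$ of a polynomial of degree at most $L$. Each factor of $G$ is bounded by $CH^\alpha$ and is within $Ch^\alpha$ of such a polynomial. Thus $G$ is within $Ch^\alpha H^\alpha$ of a polynomial of degree at most $2L$. Since $\delta=\alpha$,

$$|\mathbb E[\tilde U\hat\psi]|\le Ch^{\alpha+\beta}H^\alpha\le Cn^{-\rho}.$$

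Also,

$$\mathbb E[V_0\hat\psi]=\mathbb E\big[\pi(X_a,X_b)\{\kappa_3(X_a)+\kappa_3(X_b)\}\big]+O(H^\alpha).$$

The main term is twice the average of $\kappa_3$ over the fine cell. The sampling argument of Section B.2 now applies to the two averages in (8).

### B.4 Asymptotic Normality

Let $\gamma>d/2$, and condition on covariates for which $cn\le B\le n$. Let $\psi$ be the polynomial obtained from $\hat\psi$ by replacing empirical moments with their conditional means. The coefficients of $\hat\psi-\psi$ are $O_P(n^{-1/2})$. For each $S\subseteq[r]$, the average of $\tilde U\prod_{j\in S}V_j$ is $O(H^\beta)+O_P(n^{-1/2})$. The numerator of (8) is therefore

$$B^{-1}\sum\tilde U\psi+o_P(n^{-1/2}).$$

By Section B.2, the mean of this average is $O(H^\gamma)=o(n^{-1/2})$. Its summands are independent, have bounded fourth moments, and have individual means $O(H^\beta)$.

The average of $\mathbb E[V_0\psi]$ stays away from zero, so by Cauchy–Schwarz the average of $\mathbb E\psi^2$ does too. Condition 5 gives $\mathbb E[\tilde U^2\psi^2]\ge\mathbb E\psi^2/M$. Hence the average variance $s_n^2$ of the summands is bounded above and away from zero, and Lyapunov's theorem applies.

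Finally, Chebyshev's inequality and the consistency of $\hat\theta$ and of the coefficients of $\hat\psi$ give

$$B^{-1}\sum(U-\hat\theta V_0)^2\hat\psi^2=s_n^2+o_P(1).$$

Slutsky's theorem finishes the proof. ∎

## C Proofs of Auxiliary Lemmata

### C.1 Proof of Lemma 4

Put $\sigma=(\alpha\wedge\beta)/(2d)$, and fix an integer $k\ge\max(r+1,3/\sigma)$. Write $F\equiv G$ when two power series agree through degree $k$.

*Building blocks.* Gauss–Hermite quadrature gives a finitely supported law whose first $2k$ moments are those of $N(0,1)$. Under this law, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_j(\xi)e^{\xi z}]\equiv z^je^{z^2/2}$ for $j\le k$.

For $1\le m\le r+1$, let $\pi_u^{(m)}$ have density

$$\sum_{j=0}^k\frac{u^j}{j!}\prod_{l=1}^m\mathrm{He}_j(\xi_l)$$

with respect to the $m$-fold product of this law. The density integrates to one, and it is positive for $|u|\le u_0$ when $u_0$ is small. Moreover,

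$$
\mathbb E_{\pi_u^{(m)}}e^{\langle\xi,z\rangle}\equiv\exp\Big(\tfrac12\sum_lz_l^2+u\prod_lz_l\Big). \tag{11}
$$

Choose $c_1>0$ so that $|c_1\xi|\le u_0$ at every quadrature node.

*The prior.* Independently for each $Q$, draw $(\xi,\xi')\sim\pi_u^{(2)}$. Given this pair, draw $(\xi_{\lambda,l})_{l\ne l_*}\sim\pi^{(m)}_{c_1\xi'}$ independently for $\lambda\in\Lambda_Q$. Add $b(w')^{s(\omega_{l_*})}\xi\psi_Q$ to the field $\omega_{l_*}$, and add $bw^{s(\omega_l)}\xi_{\lambda,l}\varphi_{\lambda,l}$ to the field $\omega_l$.

All the variables are bounded. A sum of boundedly overlapping bumps of width $w\le1$ and amplitude $a$, obeying our derivative bounds, has $s$-Hölder norm at most $Caw^{-s}$ for $s\in\{\alpha,\beta\}$. This proves part 1.

*Low-order cumulants.* Fix $Q$. Define the linear forms

$$L_Q=b(w')^{s(\omega_{l_*})}\sum_i\psi_Q(X_i)z_{\omega_{l_*},i},\qquad L_{\lambda,l}=bw^{s(\omega_l)}\sum_i\varphi_{\lambda,l}(X_i)z_{\omega_l,i},$$

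and put $P_Q=\sum_{\lambda\in\Lambda_Q}\prod_{l\ne l_*}L_{\lambda,l}$.

Let $\mathcal M_u$ be the moment generating function of this piece. Apply (11) first to the variables $\xi_{\lambda,l}$ and then to $(\xi,\xi')$. Since $L_Q$ and $P_Q$ have no constant term,

$$
\begin{aligned}
\mathcal M_u&\equiv\exp\Big(\tfrac12\sum_{\lambda,l}L_{\lambda,l}^2\Big)\,\mathbb E\exp(\xi L_Q+\xi'c_1P_Q)\\
&\equiv\exp\Big(\tfrac12\sum_{\lambda,l}L_{\lambda,l}^2+\tfrac12L_Q^2+\tfrac12c_1^2P_Q^2+uc_1L_QP_Q\Big).
\end{aligned}
$$

There is no linear term, which proves part 2. Only the last term depends on $u$, so $\partial_u\log\mathcal M_u\equiv c_1L_QP_Q$. Summing over $Q$ gives $c_1b^{m+1}\operatorname{cap}(K)K[z]$.

*High-order cumulants.* On $\mathcal E$, the vector of values of one piece at the covariates has $\ell^1$ norm at most $Cn^{-2\sigma}\log^2n\le n^{-\sigma}/4$. Therefore

$$|\mathcal M_u-1|_{n^\sigma}\le e^{1/4}-1<\tfrac12,$$

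and so $|1/\mathcal M_u|_{n^\sigma}\le2$.

The parameter $u$ enters only through the law of $(\xi,\xi')$, whose finitely many probabilities have bounded derivatives. Thus $|\partial_u\mathcal M_u|_{n^\sigma}\le C$, and hence $|\partial_u\log\mathcal M_u|_{n^\sigma}\le C$.

The part of $\partial_u\log\mathcal M_u$ of degree above $k$ consequently has $|\cdot|_A$-norm at most $C(An^{-\sigma})^k\le Cn^{-3}$. At most $Cn$ of the balls $B_Q$ contain a covariate. Summing over them proves part 3. ∎

### C.2 Proof of Lemma 5

Fix a smooth $\varphi\ge0$ supported in $(-1,1)^d$ with $\sum_{a\in\mathbb Z^d}\varphi(x-a)^2=1$. Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $[-10,10]^d$ and is supported in $[-11,11]^d$. Write $\varphi_{w,a}(x)=\varphi(x/w-a)$ and $\chi_{w,a}(x)=\chi(x/w-a)$.

*Single-scale kernels.* The kernel

$$E_w(x_0,\dots,x_m)=\sum_a\varphi_{w,a}(x_0)^2\prod_{l=1}^m\chi_{w,a}(x_l)$$

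is elementary with both scales equal to $w$. It takes values in $[0,1]$. It equals one when its arguments have diameter at most $8w$, and it vanishes when their diameter exceeds $22w$. Since $nh^d\le1$,

$$\mathbb EN(E_h)\le C\sum_{p=2}^{m+1}n^ph^{d(p-1)}\le Cn^2h^d.$$

Use $E_h$ for $K_v$, for $K_m$ with $m<r$, and for $K_r$ when $r$ is odd. In each case the capacity is at least $h^{\gamma-\delta}\ge\tau$. It remains to construct $K_r$ for even $r$.

*A smooth version of (3).* Let

$$\Gamma_w(x,x')=2\sum_a\varphi_{w,a}(x)\varphi_{w,a}(x')-1.$$

This function takes values in $[-1,1]$. It equals $1$ when $x=x'$, and $-1$ when $|x-x'|\ge2w$.

For each even subset $S\subset\{0,\dots,r\}$, fix a partition of $S$ into pairs. Let $G_{w,S}$ be the product of $\Gamma_w(x_l,x_{l'})$ over these pairs, with $G_{w,\emptyset}=1$. We use two properties.

- **(G1)** If the points $(x_l)_{l\in S}$ coincide, then $G_{w,S}=1$.
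- **(G2)** Suppose that $x_0,\dots,x_r$ take exactly two values $x,x'$, with $|x-x'|\ge2w$. Put $e_l=1$ if $x_l=x$ and $e_l=-1$ otherwise. Then $G_{w,S}=\prod_{l\in S}e_l$, and so $\sum_SG_{w,S}=0$ by (3).

Identity (3) itself follows by expanding $\prod_l(1+e_l)+\prod_l(1-e_l)$.

*The multiscale kernel.* Put $h_j=4^jh$ and $H_j=8^{-j}H$. Let $J$ be the largest integer with $h_J\le H_J$.

Because $r+1$ is odd, each even $S$ omits some coordinate $l_*=l_*(S)$. Choose another coordinate $l_0\ne l_*$, and set

$$F_{j,S}=\sum_a\chi_{H_j,\lfloor ah_j/H_j\rfloor}(x_{l_*})\ \varphi_{h_j,a}(x_{l_0})^2\prod_{l\ne l_*,l_0}\chi_{h_j,a}(x_l),$$

where the floor is taken coordinatewise. This cutoff lies in $[0,1]$ and equals one when the arguments have diameter at most $8h_j$. On its support, all arguments are within $CH_j$ of one another, and those other than $x_{l_*}$ are within $Ch_j$ of one another. Define

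$$
K_r=2^{-r}\sum_{|S|\text{ even}}\Big[\sum_{j<J}\big(G_{h_j,S}-G_{h_{j+1},S}\big)F_{j,S}+G_{h_J,S}\,E_{h_J}\Big]. \tag{12}
$$

*Capacities.* Fix $j<J$ and $S$. The difference of the two $G$ terms does not involve $x_{l_*}$. On the support of the $a$-th summand of $F_{j,S}$, it expands into at most $C$ products of functions of single coordinates, each smooth at scale $h_j$. Grouping the indices $a$ by $Q=\lfloor ah_j/H_j\rfloor$ shows that the $(j,S)$ term of (12) is elementary with scales $(h_j,H_j)$.

Since $H_j\ge h_j$, $s(\omega_{l_*})\ge\delta$ and $\gamma-\delta\ge2\delta$, its capacity is at least

$$h_j^{\gamma-\delta}H_j^\delta=4^{j(\gamma-\delta)}8^{-j\delta}\tau\ge2^{j\delta}\tau.$$

By the same expansion, the last term in (12) is elementary with both scales equal to $h_J$. As $h_J>H_J/32$, its capacity is at least $c2^{J\delta}\tau$.

*Tuples with at most two distinct indices.* Suppose the arguments take at most two values $x,x'$. If $|x-x'|\le8h_j$, then $F_{j,S}=1$. Otherwise the difference that $F_{j,S}$ multiplies is zero by (G2). Likewise, either $E_{h_J}=1$ or $\sum_SG_{h_J,S}=0$.

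All cutoffs may therefore be removed, and (12) telescopes to $2^{-r}\sum_SG_{h,S}$. This equals one on the diagonal, is bounded by one in absolute value, and vanishes when $|x-x'|\ge2h$. These tuples contribute at most $Cn^2h^d$ to $\mathbb EN(K_r)$.

*Tuples with $p\ge3$ distinct indices.* Suppose that the $(j,S)$ term is nonzero. By (G1), the coordinates in $S$ contain two distinct indices. Their covariates lie within $Ch_j$ of each other, because $l_*\notin S$. All the other covariates lie within $CH_j$ of them. A nonzero last term of (12) imposes the same constraints with $j=J$.

Since $nH_j^d\le nH^d=1$, the expected number of such tuples is at most

$$Cn^ph_j^dH_j^{d(p-2)}\le Cn^3h_j^dH_j^d=C\,2^{-jd}n^2h^d.$$

Every term is bounded. Minkowski's inequality therefore bounds the contribution of these tuples to $\mathbb EN(K_r)$ by

$$C\Big(\sum_{j\ge0}2^{-jd/2}\Big)^2n^2h^d\le Cn^2h^d.$$

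This proves the lemma. ∎
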